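\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\con}{\mathrm{cost}_{\mathrm{on}}}
\newcommand{\cpre}{\mathrm{cost}_{\mathrm{pre}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Limits of Adaptive Target Updates in Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weissmann et al.\ optimized the target update schedule of tabular Q-learning and proposed to trigger the updates from the data. We determine how much can be gained when update times and step sizes are both chosen online by an arbitrary rule. Let $d$ be the number of uniformly sampled state-action pairs, $H$ the effective horizon and $\varepsilon$ the accuracy. If $d\ge C\log(H/\varepsilon)$, there is a three-state MDP on which every rule, even one that knows the MDP, overestimates the optimal value by more than $\varepsilon$ at each of its first $cdH^4/\varepsilon^2$ iterates, with probability at least $1-e^{-cd}$. A constant schedule matches this up to logarithms. The condition on $d$ is necessary. We construct a data-driven rule that needs $\mathcal O(d\log(2d)H^3/\varepsilon^2)+e^{\mathcal O(d)}H^3\log(2H/\varepsilon)/\varepsilon$ samples on every MDP. As $\varepsilon\to0$ this is the minimax rate, which no predetermined schedule attains. Adaptivity can therefore remove a factor of the horizon, and the threshold for this gain is $d\asymp\log(H/\varepsilon)$.
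\end{abstract}

\section{Introduction}\label{sec:intro}
Q-learning \cite{watkins} estimates the optimal action-value function $Q^*$ of a Markov decision process (MDP) from sampled transitions. Since the introduction of deep Q-networks \cite{mnih}, it is commonly run with a second table $Q^-$, the target:
\[
Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r+\gamma\max_{a'}Q^-(s',a')\big).
\]
From time to time $Q$ is copied into $Q^-$. Weissmann, Aach, Wille, Kassing and D\"oring \cite{source} call the number of steps between two copies the target update frequency (TUF) and treat it as a design variable. Write $d=|\mathcal S||\mathcal A|$ and $H=(1-\gamma)^{-1}$. Under uniform sampling, their geometrically increasing TUFs reach accuracy $\varepsilon$ with $\mathcal O(d^2H^5\varepsilon^{-2})$ samples. They show that this schedule is quasi-optimal for their error bound, which leaves open what the algorithm itself can achieve. As a next step they propose \emph{accuracy-triggered} updates, in which the data decide when to copy. This leads to the following question.

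\vspace{0.2cm}
\emph{How far can the sample complexity be reduced if target updates and step sizes may depend in any way on the observed data?}
\vspace{0.2cm}

The known obstacle for Q-learning is overestimation: the maximum over noisy, equally good actions is biased upwards, and the bias accumulates over the horizon. But a rule that watches the data does not have to accept typical noise. It can keep the target frozen until all errors happen to have a harmless sign, and copy at that moment. Existing lower bounds do not exclude this. We show that it works on small MDPs and that no such strategy works on large ones.

\begin{theorem}[Informal]\label{thm:informal}
Suppose that rewards are bounded and state-action pairs are sampled uniformly. The worst-case number of samples needed for $\E\|Q-Q^*\|_\infty\le\varepsilon$ behaves as follows.
\begin{enumerate}
\item Every predetermined schedule of TUFs and step sizes needs $\Omega(dH^4/\varepsilon^2)$ samples, and a constant schedule attains this up to logarithms.
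\item If $d\ge C\log(H/\varepsilon)$, every online schedule also needs $\Omega(dH^4/\varepsilon^2)$ samples.
\item For every $d$, there is an online schedule with sample complexity
\[
\mathcal O\Big(\frac{d\log(2d)\,H^3}{\varepsilon^2}\Big)+e^{\mathcal O(d)}\,\frac{H^3\log(2H/\varepsilon)}{\varepsilon}.
\]
\end{enumerate}
\end{theorem}

Parts 2 and 3 are the main results, and part 1 is the baseline. The second term in part 3 is far below $dH^4/\varepsilon^2$ when $d\le c\log(H/\varepsilon)$, so the size condition in part 2 is optimal up to its constant. Informally, a prescribed pattern of signs has probability about $2^{-d}$, and a run has only polynomially many opportunities to see it.

\begin{remark}
The schedule in part 3 is not meant for practice. It solves an empirical model on the side and uses the solution to decide when to lower the step size, when to copy and when to stop. The table itself is changed only by ordinary Q-learning updates on fresh samples. The construction shows that part 2 is false without its size condition.
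\end{remark}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines online schedules. Section~\ref{sec:lower} derives the lower bounds from separate analyses of the outer and the inner loop. Section~\ref{sec:design} constructs the online schedule, and Section~\ref{sec:future} concludes. The longer proofs are in the appendix.

\section{Related work}\label{sec:related}
Lee and He \cite{leehe} analyzed Q-learning with a constant TUF. The analysis in \cite{source} allows varying TUFs and any exploration with visitation probabilities bounded from below. Wille et al.\ \cite{wille} extend it to Markovian sampling and add lower bounds for the regression in a single inner loop. These complexity bounds concern predetermined schedules.

With a generative model, the minimax sample complexity is of order $d\log(d)H^3/\varepsilon^2$. Azar, Munos and Kappen \cite{azar} established this for the high-probability criterion, using a model-based estimator. Wainwright \cite{wainwright} attains the rate up to logarithms by adding variance reduction to Q-learning. Our construction leaves the update unchanged and takes the estimator of \cite{azar} as its side computation.

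The closest lower bound is due to Li, Cai, Chen, Wei and Chi \cite{li}. For Q-learning without a target and with constant or rescaled linear step sizes, they show on a four-state MDP that the mean-square error forces $\widetilde\Omega(H^4/\varepsilon^2)$ iterations, and they prove a matching upper bound. This quantifies the overestimation described by Thrun and Schwartz \cite{thrun}. Peng \cite{peng} extends the lower bound to a constant step size selected from a pilot run and notes that it does not cover arbitrary online step size rules. Theorem~\ref{thm:online} covers such rules, with or without a target. It loses no logarithms and holds with high probability for all iterates simultaneously. Our hard MDP takes tied actions and rare exits from \cite{azar,li}. By Theorem~\ref{thm:upper}, no MDP of bounded size could replace it.

It is known that predictable step sizes can distort the law of a random walk \cite{gpz}. We control this effect with a moving barrier, in the spirit of Krylov and Safonov \cite{krylov}. Lowering the step size after a statistical test is an old idea in stochastic approximation \cite{pflug}.

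\section{Preliminaries: from predetermined to online schedules}\label{sec:prelim}
\paragraph{Basics:} An MDP has finite sets $\mathcal S$ and $\mathcal A$ and a kernel $p(\cdot\mid s,a)$ for the reward $r\in[-1,1]$ and the next state $s'$. We assume $\gamma\in[\frac12,1)$, so that $H\ge2$. The Bellman operator $(T^*Q)(s,a)=\E[r+\gamma\max_{a'}Q(s',a')]$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\paragraph{Q-learning with a target:} Let $Q_0=Q_0^-=0$, and let $\F_t$ contain everything that precedes step $t$, including any internal randomness. At step $t$, a pair $(s_t,a_t)$ is drawn uniformly and $(r_t,s_t')\sim p(\cdot\mid s_t,a_t)$, independently of $\F_t$. Then
\begin{equation}\label{eq:update}
Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\big(r_t+\gamma\max_{a'}Q_t^-(s_t',a')\big),
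\end{equation}
and the other entries are kept. This is the setting of \cite{source} with visitation probability $\xi=1/d$.

\begin{definition}\label{def:schedule}
An \emph{online schedule} consists of $\F_t$-measurable step sizes $\alpha_t\in[0,1]$, $\F_{t+1}$-measurable decisions between $Q^-_{t+1}=Q_{t+1}$ (a copy) and $Q^-_{t+1}=Q^-_t$, and a stopping time $\tau$. It is \emph{predetermined} if the step sizes, the copy times and $\tau$ are deterministic.
\end{definition}

As in \cite{source}, the step size is chosen before the pair is drawn. The definition includes Q-learning without a target, which copies at every step. It also includes the accuracy-triggered scheme of \cite{source} under uniform sampling, and an idealized trigger that knows $\|Q_t-T^*Q_t^-\|_\infty$ exactly. All tables stay in $[-H,H]^d$.

\paragraph{Sample complexity:} Fix $\mathcal S,\mathcal A,\gamma$ and $\varepsilon$. Consider the online schedules that satisfy $\E\|Q_\tau-Q^*\|_\infty\le\varepsilon$ on every MDP on these sets. We write $\con$ for the infimum of their worst-case values of $\E[\tau]$, and $\cpre$ for the same infimum over predetermined schedules.

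We use Freedman's inequality \cite{freedman} in the following form. If $Y$ is a martingale with $Y_0=0$, increments bounded by $b$ and predictable quadratic variation at most $V$, then $\Prob(\sup_tY_t\ge y)\le\exp(-y^2/(2V+2by))$.

\section{Lower bound analysis}\label{sec:lower}
The MDP $\mathcal M_m$ has three states $\mathsf x,\mathsf g,\mathsf b$ and $2m\ge4$ actions, so $d=6m$. The states $\mathsf g$ and $\mathsf b$ are absorbing, with rewards $0$ and $-1$. At $\mathsf x$ there are two kinds of actions.
\begin{itemize}
\item Each of $m$ \emph{safe} actions pays $-\frac12$ and stays at $\mathsf x$.
\item Each of $m$ \emph{risky} actions draws a fair sign $S$ and an independent $J\sim\mathrm{Bernoulli}(1/H)$, and pays $(S-1)/2$. If $J=0$, it stays at $\mathsf x$. If $J=1$, it moves to $\mathsf g$ when $S=1$ and to $\mathsf b$ when $S=-1$.
\end{itemize}
Then $V^*(\mathsf g)=0$, $V^*(\mathsf b)=-H$ and $Q^*(\mathsf x,\cdot)\equiv-H/2$. The noise $\zeta=r+\gamma V^*(s')+H/2$ of a risky action equals $S/2$ if $J=0$ and $SH/2$ if $J=1$. It is symmetric and satisfies $|\zeta|\ge\frac12$, $\E|\zeta|\le1$ and $J\le2|\zeta|/H$.

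\subsection{Outer loop analysis}
Rerun \eqref{eq:update} with the same samples, step sizes and copy times, but initialize the entries of $\mathsf b$ at $-H$. The update is monotone, so the rerun stays entrywise below $Q_t$. Its entries at $\mathsf g$ and $\mathsf b$ are always exact. Let $h_t(a)$ and $q_t(a)$ be its errors at the safe and the risky actions of $\mathsf x$. Let $e_t$ be the largest of these $2m$ errors, and $e_t^-$ the corresponding quantity for the target. All of them start at $H/2$, and a visit acts by
\begin{equation}\label{eq:errors}
h\leftarrow(1-\alpha_t)h+\alpha_t\gamma e_t^-,\qquad
q\leftarrow(1-\alpha_t)q+\alpha_t\big(\zeta+\gamma(1-J)e_t^-\big).
\end{equation}
In particular $h_t(a)>0$, and $\max_aQ_t(\mathsf x,a)-V^*(\mathsf x)\ge e_t$.

We measure progress by the clock and the levels
\[
\Theta_t=\frac1d\sum_{i<t}\alpha_i,\qquad \ell_j=\varepsilon\gamma^{-7(N-j)}\quad(0\le j\le N:=\lceil H\rceil).
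\]
Since $\gamma^{-N}\le8$, all levels lie in $[\varepsilon,8^7\varepsilon]$. Throughout this section $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, so that $\ell_0<1\le H/2$.

\begin{proposition}[Each level takes one unit of the clock]\label{prop:outer}
Let $t_j$ be the first time with $e_t\le\ell_j$. If $j\ge1$ and $t_j<\infty$, then $\Theta_{t_j}-\Theta_{t_{j-1}}\ge1$. For a predetermined schedule, the same holds for the first times with $\E[e_t]\le\ell_j$.
\end{proposition}
\begin{proof}
Fix a safe action $a$ and let $\underline h_t=\min_{i\le t}h_i(a)$. The target is an earlier iterate, so $e_t^->\ell_{j-1}$ for $t<t_{j-1}$. Hence $\underline h_{t_{j-1}}\ge\gamma\ell_{j-1}$. At all times $e_t^-\ge\underline h_t$, so a visit to $a$ multiplies $\underline h$ by at least $1-\alpha_t+\alpha_t\gamma\ge\gamma^{\alpha_t}$. Since $\underline h_{t_j}\le\gamma^7\ell_{j-1}$, the step sizes of the visits to $a$ in $[t_{j-1},t_j)$ sum to at least $6$. Summing over the $m=d/6$ safe actions gives the first claim.

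For a predetermined schedule, $\E[h_t(a)]$ obeys the first recursion in \eqref{eq:errors} at every step, with step size $\alpha_t/d$ and with $\E[e_t^-]$ in place of $e_t^-$. The same argument gives $\Theta_{t_j}-\Theta_{t_{j-1}}\ge6$.
\end{proof}

\subsection{Inner loop: SGD noise under online step sizes}
For each risky action $a$, let $z_t(a)$ and $\bar z_t(a)$ start at $0$ and change at visits to $a$ by
\[
z\leftarrow(1-\alpha_t)z+\alpha_t\zeta,\qquad \bar z\leftarrow(1-\alpha_t)\bar z+\alpha_t|\zeta|.
\]
These are stochastic gradient descent (SGD) iterates that do not involve the target, and $|z|\le\bar z$. We measure the noise of one step by $\omega(y)=\E\min\{1,y^2\zeta^2\}$ for $y\ge0$. This function is nondecreasing, and
\begin{equation}\label{eq:omega}
\min\{1,y^2/4\}\le\omega(y)\le y,\qquad\omega(y/2)\ge\omega(y)/4.
\end{equation}
Moreover, $\omega(\alpha/u)\ge\alpha-4u^2/H$ whenever $\alpha\in[0,1]$ and $4u^2\le1/H$. For $\alpha\ge1/H$ this follows from \eqref{eq:omega}. For $4u^2/H\le\alpha<1/H$, the event $J=1$ alone gives $\omega(\alpha/u)\ge\min\{1/H,\alpha^2H/(4u^2)\}\ge\alpha$. For smaller $\alpha$ there is nothing to prove.

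Fix $0<\delta\le1/(12\sqrt H)$ and put $M=dH/(300\delta^2)$. Call a time $t$ \emph{fast} if $\Theta_t-\Theta_{t'}\ge1$ for some $t'\ge t-M$, and let $t_\circ$ be the largest such $t'$. Then
\begin{equation}\label{eq:fast}
\Theta_t-\Theta_{i+1}<1\quad(t_\circ\le i<t),\qquad
\frac1d\sum_{i=t_\circ}^{t-1}\omega\Big(\frac{\alpha_i}{6\delta}\Big)\ge1-\frac{144\delta^2M}{dH}>\frac12.
\end{equation}
So every fast time is preceded by noise of size at least $\delta$. The next theorem says that no rule can push all of this noise to the negative side.

\begin{theorem}[Positive noise at all fast times]\label{thm:inner}
There are absolute constants $m_0$ and $C_*$ with the following property. Let $m\ge m_0$ and $T\ge1$, and take any online schedule. With probability at least $1-C(T+\log(1/\delta))e^{-cm}$, at every fast time $t\le T$ some risky action satisfies
\[
z_t(a)>2^{-10}\delta\qquad\text{and}\qquad\bar z_t(a)\le C_*.
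\]
\end{theorem}

The proof is in Appendix~\ref{app:inner}. The difficulty is that the step sizes couple the entries $z_t(a)$ and also determine the scale of the noise. We follow all dyadic scales at once. At each scale, a smoothed count of the entries above a moving front yields a submartingale, for any choice of step sizes. At a fast time there is a scale at which the front has passed zero and the count is still proportional to $m$.

\subsection{Sample complexity lower bounds}
\begin{theorem}[Online schedules]\label{thm:online}
Let $\varepsilon\le\varepsilon_0$ and $d=6m\ge C\log(H/\varepsilon)$. For every online schedule on $\mathcal M_m$, with probability at least $1-e^{-cd}\ge\frac34$,
\[
\max_aQ_t(\mathsf x,a)>V^*(\mathsf x)+\varepsilon\qquad\text{for all }t\le c\,\frac{dH^4}{\varepsilon^2}.
\]
Consequently, $\E\|Q_\tau-Q^*\|_\infty\le\varepsilon/2$ implies $\E[\tau]\ge cdH^4/\varepsilon^2$.
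\end{theorem}
\begin{proof}
Take $\delta=C_0\varepsilon/H$ with $C_0=2^{10}8^7(1+2C_*)$, which is admissible for small $\varepsilon_0$. Put $T=NM$, so that $cdH^4/\varepsilon^2\le T\le d(H/\varepsilon)^4$. By the assumption on $d$, the event of Theorem~\ref{thm:inner} has probability at least $1-e^{-cd}$.

On this event, suppose that $t_N\le T$. Then $t_j-t_{j-1}\le M$ for some $j\ge1$, and $t=t_j$ is fast by Proposition~\ref{prop:outer}. Write $\ell=\ell_j$. For $i<t$ we have $e_i^->\ell$ and thus
\[
\zeta+\gamma(1-J)e_i^-\ge\gamma\ell+\zeta-\frac{2\ell}H|\zeta|.
\]
Induction in \eqref{eq:errors} gives $q_t(a)\ge\gamma\ell+z_t(a)-2\ell\bar z_t(a)/H$ for every risky $a$. For the action provided by Theorem~\ref{thm:inner},
\[
e_t\ge q_t(a)>\ell+2^{-10}\delta-(1+2C_*)\frac\ell H\ge\ell,
\]
which contradicts the definition of $t_j$. Hence $e_t>\varepsilon$ for all $t\le T$.

If $\E\|Q_\tau-Q^*\|_\infty\le\varepsilon/2$, then $\|Q_\tau-Q^*\|_\infty\le\varepsilon$ with probability at least $\frac12$, and so $\Prob(\tau>T)\ge\frac14$.
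\end{proof}

A predetermined schedule cannot wait for favorable noise, and no size condition is needed. The proof of the next statement is in Appendix~\ref{app:pre}. Its upper bound is the known quartic rate \cite{li,peng}, transferred to our sampling model.

\begin{proposition}[Predetermined schedules]\label{prop:pre}
Let $\varepsilon\le\varepsilon_0$. For every $m\ge2$, a predetermined schedule with $\E\|Q_\tau-Q^*\|_\infty\le\varepsilon$ on $\mathcal M_m$ has $\tau\ge cdH^4/\varepsilon^2$. Conversely, for all $\mathcal S$ and $\mathcal A$, a constant TUF and a constant step size give $\cpre\le CdH^4\varepsilon^{-2}\log^3(2dH/\varepsilon)$.
\end{proposition}

\section{Online TUF design}\label{sec:design}
Let $E_n$ be the error after $n$ cycles. The outer loop analysis of \cite{source} rests on a recursion of the form $E_{n+1}\le\gamma E_n+\eta_n$, which requires an inner loop error $\eta_n$ of order $E_n/H$. If the inner loop errors point towards $Q^*$, they may be of order $E_n$. We find such a pattern of signs cheaply with a large step size. Then we shrink the errors by averaging, which preserves their signs. The frozen target protects the progress of earlier cycles while this is attempted.

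\paragraph{Parameters.} Let $\varepsilon\in(0,1]$ and $L=\log(2d)$. For large absolute constants $C_1,C_2$ and a radius $R\in[\varepsilon,2H]$, put
\[
\Lambda=\Big\lceil e^{C_1d}\sqrt{\log(2H/\varepsilon)}\Big\rceil,\quad
v=\max\{1,\Lambda\sqrt R\},\quad
u=u(R)=\frac{R}{100Hv},\quad
n_0=\Big\lceil\frac{C_2HL}{u(\varepsilon)^2}\Big\rceil.
\]
Directly from these definitions,
\begin{equation}\label{eq:params}
Hu\le\frac R{100},\qquad\Lambda u\le\frac1{100},\qquad\frac{H\Lambda u}{v}\le\frac1\Lambda,\qquad
u^{-2}=10^4H^2\max\Big\{\frac1{R^2},\frac{\Lambda^2}R\Big\}.
\end{equation}

\paragraph{The pilot.} From now on, $i$ denotes a state-action pair. For a table $Q$, let $\mu_i(Q)=(T^*Q)_i$ and $\sigma_i(Q)$ be the mean and the standard deviation of $r+\gamma\max_{a'}Q(s',a')$ under $p(\cdot\mid i)$. The schedule first collects $n_0$ samples of each pair with step size zero. Let $\hat\mu_i(Q)$ and $\hat\sigma_i(Q)^2$ be the resulting sample mean and unbiased sample variance. Let $\hat Q$ be the optimal action-value function of the empirical MDP.

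\begin{lemma}\label{lem:pilot}
We have $\E\|\hat Q-Q^*\|_\infty\le\varepsilon/20$, and the following event $\mathcal G$ has probability at least $\frac34$: $\|\hat Q-Q^*\|_\infty\le\varepsilon$, and for all $i$, all $R\in[\varepsilon,2H]$ and all $Q\in[-H,H]^d$ with $\|Q-Q^*\|_\infty\le R$,
\[
|\hat\sigma_i(Q)-\sigma_i(Q)|\le\tfrac14,\qquad|\hat\mu_i(Q)-\mu_i(Q)|\le u\max\{\hat\sigma_i(Q),v\}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:design}.

\paragraph{One cycle.} Suppose that $\|Q^--Q^*\|_\infty\le R$, and evaluate $\mu_i,\sigma_i,\hat\mu_i,\hat\sigma_i$ at $Q^-$. Call $i$ \emph{active} if $\hat\sigma_i>v$. Let $w_i=\max\{\hat\sigma_i,v\}$, and let $\theta_i\in\{\pm1\}$ be the sign of $\hat Q_i-\hat\mu_i$, with ties broken arbitrarily. Define the observable boxes
\[
\B(l,l')=\big\{Q:\ |Q_i-\hat\mu_i|\le l'w_i\text{ for all }i,\quad\theta_i(Q_i-\hat\mu_i)\ge lw_i\text{ for all active }i\big\}.
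\]
With the target frozen, a cycle repeats the following steps until it copies.
\begin{enumerate}
\item \emph{Search.} Use the step size $\Lambda^2u^2$ until $Q\in\B(3\Lambda u,4\Lambda u)$.
\item \emph{Average.} With $k_0=\lceil28dL/(\Lambda u^2)\rceil\ge d$, use the step sizes $d/(k+1)$ for $k=k_0,\dots,\Lambda k_0-1$.
\item \emph{Test.} Copy if $Q\in\B(u,6u)$.
\end{enumerate}

\begin{proposition}[Contraction at a copy]\label{prop:contract}
On $\mathcal G$, if $R\ge8\varepsilon$ and $\|Q^--Q^*\|_\infty\le R$, then every $Q\in\B(u,6u)$ satisfies $\|Q-Q^*\|_\infty\le\frac{1+\gamma}2R$.
\end{proposition}
\begin{proof}
We have $|\mu_i-Q_i^*|\le\gamma R$ and $|Q_i-\mu_i|\le7uw_i$. For inactive $i$, the second bound is $7uv\le R/(2H)$, which suffices.

Let $i$ be active. Then $w_i\le2H$, so $|Q_i-\mu_i|\le R/4$ and $|\hat\mu_i-\mu_i|\le R/50$. Also $\theta_i(Q_i-\mu_i)\ge0$. If $|\mu_i-Q_i^*|\le R/4$, then $|Q_i-Q_i^*|\le R/2$. Otherwise $\theta_i$ is the sign of $Q_i^*-\mu_i$, because $\varepsilon+R/50<R/4$. In that case $Q_i$ lies between $\mu_i$ and $Q_i^*$, and its error is at most $\gamma R$.
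\end{proof}

\begin{proposition}[Expected TUF]\label{prop:length}
On $\mathcal G$, if $\|Q^--Q^*\|_\infty\le R$, the conditional expected length of the cycle given the past is at most $CdL/u^2$.
\end{proposition}

The full schedule, Algorithm~\ref{alg:main} in Appendix~\ref{app:algo}, runs cycles with the radii $2H(\frac{1+\gamma}2)^n$ and restarts if they fail. Proposition~\ref{prop:length} and the next theorem are proved in Appendix~\ref{app:design}.

\begin{theorem}[An online schedule with cubic horizon dependence]\label{thm:upper}
For all $\mathcal S$, $\mathcal A$ and $\varepsilon\in(0,1]$, counting the pilot samples,
\[
\con\le C\,\frac{d\log(2d)H^3}{\varepsilon^2}+e^{Cd}\,\frac{H^3\log(2H/\varepsilon)}{\varepsilon}.
\]
\end{theorem}

The first term dominates, up to a constant, if $\varepsilon\le1/H$ and $d\le c\log(1/\varepsilon)$. Comparing Theorems~\ref{thm:online} and~\ref{thm:upper} with Proposition~\ref{prop:pre} gives the threshold.

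\begin{corollary}[The value of adaptivity]
Let $|\mathcal S|=3$, let $|\mathcal A|\ge4$ be even, and let $\varepsilon\le\varepsilon_0/2$. Then
\begin{align*}
\frac{\con}{\cpre}&\le C\Big(\frac{\log d}H+\sqrt{\frac\varepsilon H}\Big)&&\text{if }d\le c\log(H/\varepsilon),\\
\frac{\con}{\cpre}&\ge\frac c{\log^3(2dH/\varepsilon)}&&\text{if }d\ge C\log(H/\varepsilon).
\end{align*}
\end{corollary}

\begin{remark}[A trigger alone]
For fixed $d$, the exponent $3$ does not require online step sizes within a cycle. Run each cycle with the constant step size $u^2$ and copy as soon as $Q\in\B(u,6u)$. Lemma~\ref{lem:search} with $\beta=u^2$ bounds the expected TUF by $e^{Cd}\log(2H/\varepsilon)/u^2$. With the abort limit of Algorithm~\ref{alg:main} enlarged accordingly, the proof of Theorem~\ref{thm:upper} gives the cost $e^{Cd}H^3\varepsilon^{-2}\log^2(2H/\varepsilon)$. The averaging step serves to move the factor $e^{Cd}$ out of the leading term.
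\end{remark}

\section{Contributions and future work}\label{sec:future}
We have bounded what the design problem of \cite{source} can achieve when it is posed for the algorithm itself and extended to data-dependent schedules. Once $d$ exceeds a constant multiple of $\log(H/\varepsilon)$, no trigger and no step size rule improves the worst-case cost beyond $dH^4/\varepsilon^2$. Accuracy-triggered updates may still save logarithmic factors or adapt to easy instances. Below the threshold, the unmodified update reaches the minimax rate as $\varepsilon\to0$. An analysis that is asymptotic in $\varepsilon$ sees only this second regime, although for a fixed horizon it begins at accuracies exponentially small in $d$.

Several questions remain. (i) The lower bounds assume hard copies and a step size chosen before the pair is drawn. They do not cover averaged targets, step sizes based on visit counts, or Adam. (ii) The hard MDP has many actions, and we do not know the threshold for many states and two actions. (iii) The construction uses uniform sampling and relies on the frozen target to discard failed attempts. We do not know whether online step sizes can reach the minimax rate without a target.

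\appendix

\section{Algorithmic details}\label{app:algo}
\begin{algorithm}[H]
\caption{Q-learning with sign-triggered target updates}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\varepsilon$, $\gamma$ and a large absolute constant $C_3$. Set $Q=Q^-=0$.
\REPEAT
\STATE With step size $0$, draw until every pair has $n_0$ new samples.
\STATE Compute $\hat Q,\hat\mu,\hat\sigma$ from the first $n_0$ new samples of each pair, and set $R=2H$.
\WHILE{$R\ge8\varepsilon$}
\STATE Run search, average and test until the test succeeds.
\STATE Set $Q^-\leftarrow Q$ and $R\leftarrow\frac{1+\gamma}2R$.
\ENDWHILE
\STATE (The while loop is aborted as soon as it has used $C_3dn_0$ samples in this round.)
\UNTIL{$\|Q-\hat Q\|_\infty\le9\varepsilon$}
\STATE \textbf{Output:} $Q$
\end{algorithmic}
\end{algorithm}

\section{SGD noise analysis: proofs of Section~\ref{sec:lower}}

\subsection{Positive noise at fast times}\label{app:inner}
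Here $i$ is a time index, and sums over $a$ run over the risky actions. We first show that few entries are large.

\begin{lemma}\label{lem:tight}
Let $\kappa\in(0,1)$. With probability at least $1-(T+2)e^{-\kappa m}$, at every time $t\le T$ at most $8\kappa m$ actions have $\bar z_t(a)>2/\kappa$.
\end{lemma}
\begin{proof}
Let $\psi(x)=x/(1+x)$. On $[0,\infty)$ the function $e^\psi$ is concave and $\psi'\le1$. Fix an integer $k\ge0$ and set
\[
\lambda_t=\kappa e^{(\Theta_t-k)/2},\qquad G_t=\sum_a\psi(\lambda_t\bar z_t(a)).
\]
Write $y=\alpha_t/(2d)$ and $x_a=\lambda_{t+1}\bar z_t(a)$, which are $\F_t$-measurable. Since $\psi(x)-\psi(xe^{-y})\le(e^y-1)x\psi'(x)\le2yx\psi'(x)$,
\[
\sum_a\psi(x_a)\le G_t+\frac{\alpha_t}d\sum_ax_a\psi'(x_a).
\]
A visit to $a$ replaces $x_a$ by $(1-\alpha_t)x_a+\alpha_t\lambda_{t+1}|\zeta|$. Concavity and $\E|\zeta|\le1$ give
\[
\E[e^{G_{t+1}}\mid\F_t]\le e^{\sum_a\psi(x_a)}\Big(1+\frac{\alpha_t}d\sum_a\big(\lambda_{t+1}-x_a\psi'(x_a)\big)\Big)\le e^{G_t+2ym\lambda_{t+1}}.
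\]
As $2y\lambda_{t+1}\le3(\lambda_{t+1}-\lambda_t)$, the process $\exp(G_t-3m\lambda_t)$ is a supermartingale that starts below $1$. By Ville's inequality, $G_t\le3m\lambda_t+\kappa m$ for all $t$, except with probability $e^{-\kappa m}$.

Take a union bound over $k\le\lceil T\rceil$. At time $t\le T$ use $k=\lceil\Theta_t\rceil$, so that $\lambda_t\in[\kappa/2,\kappa]$. Then $G_t\le4\kappa m$, and every action with $\bar z_t(a)>2/\kappa$ contributes more than $\frac12$ to $G_t$.
\end{proof}

Fix a nondecreasing function $\varphi$ with Lipschitz derivative that equals $\max\{y,0\}^2$ for $y\le3$ and is constant for $y\ge4$. Put $\rho_*=2^{-10}$.

\begin{lemma}[One-step barrier inequality]\label{lem:barrier}
There is an absolute constant $\Gamma\ge1$ with the following property. Let $\alpha\in[0,1]$, $u\in(0,128]$ and $\rho\in[-1,\rho_*]$, and write $f=\varphi(\cdot-\rho)$, $\chi=\alpha\zeta/u$ and $\omega=\omega(\alpha/u)$. For $x\in\mathbb R$, the variable $\Delta=f((1-\alpha)x+\chi)-f(x)$ satisfies
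\[
\E[\Delta]+\alpha xf'(x)\ge\omega\big(20f'(x)-\Gamma f(x)\big),\qquad\E[\Delta^2]\le C\omega.
\]
\end{lemma}
\begin{proof}
We have $|\chi|\ge\alpha/256$ and hence $\alpha^2\le C\omega$. For all $x$,
\begin{equation}\label{eq:taylor}
|f((1-\alpha)x)-f(x)|\le C\alpha,\qquad|f((1-\alpha)x)-f(x)+\alpha xf'(x)|\le C\alpha^2.
\end{equation}
For $|x|\le10$ this is Taylor's formula. For $|x|>10$, both left sides vanish if $\alpha\le\frac12$ and are bounded otherwise. It follows that $|\Delta|\le C(\alpha+\min\{1,|\chi|\})$, which gives the second claim. For the first claim put $y=x-\rho$ and distinguish three cases.

\emph{Case $y\le0$.} Here $f(x)=f'(x)=0$ and $\Delta\ge0$.

\emph{Case $y>\rho_*$.} Since $\chi$ is symmetric, $|\E f(x'+\chi)-f(x')|\le C\omega$ for all $x'$. Together with \eqref{eq:taylor}, this gives $\E[\Delta]+\alpha xf'(x)\ge-C\omega$. As $f'$ is bounded and $f(x)\ge\rho_*^2$, a large $\Gamma$ suffices.

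\emph{Case $0<y\le\rho_*$.} Put $b=-\alpha x$ and condition on $|\chi|=j$. From $-1\le x\le2\rho_*$ we get $-j/2\le b\le1$. The conditional value of the left side is
\[
\tfrac12\big(\varphi(y+b+j)+\varphi(y+b-j)\big)-\varphi(y)-b\varphi'(y).
\]
If $j\le1$, all arguments are at most $3$, where $\varphi$ is convex, and $\varphi$ is quadratic between $y$ and $y+b+j$. The expression is then at least $(b+j)^2/2\ge j^2/8$. If $j>1$, it is at least $\frac12\varphi(\frac12)-y^2-2y\ge\frac1{16}$. So the left side is at least $\omega/16\ge40\rho_*\omega\ge20\omega f'(x)$.
\end{proof}

For each $k\in\mathbb Z$, define a scale, a starting time and the noise accumulated at this scale:
\[
u_i^k=2^ke^{-\Theta_i},\qquad i_k=\inf\{i:u_i^k\le128\},\qquad
W_t^k=\frac1d\sum_{i_k\le i<t}\omega(\alpha_i/u^k_{i+1}).
\]
Both $u^k_{i+1}$ and $W^k_{i+1}$ are $\F_i$-measurable. Say that $k$ \emph{starts well} if $i_k<\infty$ and at least $m/2$ actions have $z_{i_k}(a)\ge-u^k_{i_k}/2$.

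\begin{lemma}[Moving front]\label{lem:front}
There are absolute constants $\kappa_0\in(0,1)$ and $m_0$ such that, for $m\ge m_0$ and each $k$, the following event has probability at most $e^{-cm}$: $k$ starts well, and at some time $t$ with $W_t^k\in[\frac1{10},\frac12]$, fewer than $\kappa_0m$ actions have $z_t(a)>\rho_*u_t^k$.
\end{lemma}
\begin{proof}
Condition on $\F_{i_k}$, assume that $k$ starts well, and drop the superscript $k$. For $i\ge i_k$ set
\[
\omega_i=\omega(\alpha_i/u_{i+1}),\qquad\rho_i=\min\{\rho_*,20W_i-1\},\qquad F_i=\sum_a\varphi\big(z_i(a)/u_i-\rho_i\big).
\]
Then $F_{i_k}\ge\frac m2\varphi(\frac12)=m/8$.

Fix $i$ and put $x_a=z_i(a)/u_{i+1}$, $f=\varphi(\cdot-\rho_{i+1})$ and $\tilde F=\sum_af(x_a)$. Then
\[
F_i=\sum_af\big(x_ae^{-\alpha_i/d}+\rho_{i+1}-\rho_i\big),\qquad0\le\rho_{i+1}-\rho_i\le20\omega_i/d.
\]
Actions with $|x_a|>10$ contribute equally to $F_i$ and $\tilde F$, and they have $f'(x_a)=0$. For the others we use Taylor's formula, $f'\ge0$ and $\alpha_i^2+\omega_i^2\le C\omega_i$. Since $m\le d$, this gives
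\[
|F_i-\tilde F|\le C,\qquad F_i\le\tilde F+\frac1d\sum_af'(x_a)(20\omega_i-\alpha_ix_a)+\frac{C\omega_i}d.
\]
If the risky action $a$ is drawn at step $i$, then $F_{i+1}-\tilde F$ is the variable $\Delta$ of Lemma~\ref{lem:barrier} at $x=x_a$. If no risky action is drawn, then $F_{i+1}=\tilde F$. Hence, for an absolute constant $C'$,
\[
\E[F_{i+1}\mid\F_i]\ge F_i-\frac{\Gamma\omega_i}d(F_i+C'),\qquad\mathrm{Var}(F_{i+1}\mid\F_i)\le C\omega_i.
\]
For $d\ge2\Gamma$ we have $1-\Gamma\omega_i/d\ge e^{-2\Gamma\omega_i/d}$, so $Z_i=e^{2\Gamma W_i}(F_i+C')$ is a submartingale.

Stop $Z$ when $W_i$ first exceeds $\frac12$. Up to that time $W_i\le1$. The martingale part of $Z$ therefore has increments bounded by $C$ and predictable quadratic variation at most $C\sum_i\omega_i\le Cd$. By Freedman's inequality, the stopped process stays above $m/16$ except with probability $e^{-cm}$.

In that case, whenever $W_t\in[\frac1{10},\frac12]$, we have $\rho_t=\rho_*$ and $F_t\ge e^{-\Gamma}m/16-C'\ge e^{-\Gamma}m/32$ for $m\ge m_0$. Only actions with $z_t(a)>\rho_*u_t$ contribute to $F_t$, and each contributes at most $\varphi(4)$. Take $\kappa_0=e^{-\Gamma}/(32\varphi(4))$.
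\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Exclude the failure events of Lemma~\ref{lem:tight} for $\kappa=\frac1{16}$ and $\kappa=\kappa_0/16$, and those of Lemma~\ref{lem:front} for $\log_2\delta\le k\le T+9$. This costs the stated probability.

Every $k$ with $i_k\le T$ now starts well. This is clear if $i_k=0$. Otherwise $u^k_{i_k}>64$, while at least $m/2$ actions have $|z_{i_k}(a)|\le32$.

Let $t\le T$ be fast, and choose $k'$ with $u_t^{k'}\in[\delta,2\delta)$. Then $k'\ge\log_2\delta$. By \eqref{eq:fast}, $u^{k'}_{i+1}\le6\delta$ for $t_\circ\le i<t$, and $i_{k'}\le t_\circ$. Thus $W_t^{k'}>\frac12$. On the other hand, $W_t^k=0$ for $k\ge T+8$.

We compare consecutive scales. The indices $i\in[i_k,i_{k+1})$ have $u_i^k\in(64,128]$ and $u^k_{i+1}\ge50$, and their step sizes sum to at most $d\log2+1\le d$. By \eqref{eq:omega}, they contribute at most $\frac1{50}$ to $W_t^k$. Every other term shrinks by at most a factor $4$ when $k$ is replaced by $k+1$. Hence
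\[
W_t^{k+1}\ge\tfrac14\big(W_t^k-\tfrac1{50}\big).
\]
The first $k>k'$ with $W_t^k\le\frac12$ therefore has $W_t^k\ge\frac1{10}$, and in particular $i_k<t$. By Lemma~\ref{lem:front}, at least $\kappa_0m$ actions have $z_t(a)>\rho_*u_t^k\ge\rho_*\delta$. At most $\kappa_0m/2$ of them have $\bar z_t(a)>C_*:=32/\kappa_0$.
\end{proof}

\subsection{Predetermined schedules}\label{app:pre}
\begin{proof}[Proof of Proposition~\ref{prop:pre}]
\emph{Lower bound.} Take $\delta=10^3\,8^7\varepsilon/H$ and suppose that $\tau\le NM$. Since $\E[e_\tau]\le\varepsilon$, Proposition~\ref{prop:outer} yields a level $\ell$ such that the first time $t$ with $\E[e_t]\le\ell$ is fast. Taking expectations in \eqref{eq:errors} gives $\E[q_t(a)]\ge\gamma^2\ell$. For two risky actions, the difference $D_i=q_i(1)-q_i(2)$ thus satisfies
\begin{equation}\label{eq:spread}
\E|D_t|\le\E[2e_t-q_t(1)-q_t(2)]\le4\ell/H\le\delta/250.
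\end{equation}

The process $Y_i=D_i\prod_{k=i}^{t-1}(1-\alpha_k/d)$, $i\le t$, is a martingale with $Y_0=0$ and $Y_t=D_t$. For $t_\circ\le i<t$, the product in $Y_{i+1}$ is at least $\frac13$, by \eqref{eq:fast} and $d\ge12$. Condition on $\F_i$, on a visit to action $1$ and on $J$. The two values of the sign $S$ lead to values of $Y_{i+1}$ that differ by at least $2\alpha_i|\zeta|/3$. Therefore
\[
\E\big[\min\{1,(Y_{i+1}-Y_i)^2/\delta^2\}\bigm|\F_i\big]\ge\frac1{2d}\,\omega\Big(\frac{\alpha_i}{3\delta}\Big).
\]
By \eqref{eq:fast}, these deterministic bounds sum to at least $\frac14$. Let $\Sigma^2=\sum_{i<t}(Y_{i+1}-Y_i)^2$. From $1-e^{-y}\ge\frac12\min\{1,y\}$ we obtain $\E e^{-\Sigma^2/\delta^2}\le e^{-1/8}$, and so $\Prob(\Sigma>\delta/4)\ge1-e^{-1/16}>0.06$.

Burkholder's weak-type inequality \cite[Theorem~3.1]{burkholder} states that $y\,\Prob(\Sigma>y)\le3\E|Y_t|$ for all $y>0$. Hence $\E|D_t|\ge\delta/200$, which contradicts \eqref{eq:spread}. So $\tau>NM\ge cdH^4/\varepsilon^2$.

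\emph{Upper bound.} We adapt the envelope argument of \cite{peng}, with $\mu_i,\sigma_i$ as in Section~\ref{sec:design}. With a frozen target and a constant step size $\beta$, after $n_i$ visits to the pair $i$,
\begin{equation}\label{eq:unroll}
Q_i-\mu_i=(1-\beta)^{n_i}(Q_i^{\mathrm{start}}-\mu_i)+X_i,\qquad X_i=\sum_{j<n_i}\beta(1-\beta)^j\zeta_{ij}.
\end{equation}
Given the sequence of visited pairs, the $\zeta_{ij}$ are independent and centered, are bounded by $2H$, and have variance $\sigma_i(Q^-)^2$.

Let $\lambda=C\log(2dH/\varepsilon)$, $\kappa=\varepsilon/(4H^{3/2})$ and $\beta=\kappa^2/(2\lambda)$. Run $\lceil2H\log(H/\varepsilon)\rceil$ cycles of length $\lceil d\lambda/\beta\rceil$, which has the stated cost. By the inequalities of Chernoff and Bernstein, with probability at least $1-\varepsilon/H$ every cycle ends with $|Q-T^*Q^-|\le\kappa(\sigma(Q^-)+\varepsilon)$ entrywise.

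By \cite[Lemma~4.1]{peng}, rescaled to rewards in $[-1,1]$, the expected discounted sum of $\sigma(Q^*)$ under any stationary policy is at most $2\sqrt2H^{3/2}$. So the optimal action-value function $U$ for the reward $\kappa\sigma(Q^*)$ satisfies $0\le U\le\varepsilon$. If $|Q^--Q^*|\le U+R$ entrywise for a number $R\ge0$, then
\[
|T^*Q^--Q^*|\le U-\kappa\sigma(Q^*)+\gamma R,\qquad\sigma(Q^-)\le\sigma(Q^*)+\varepsilon+R.
\]
One cycle thus replaces $R$ by $\gamma R+\kappa(R+2\varepsilon)\le(1-\frac1{2H})R+\frac\varepsilon{2H}$. Starting from $R=H$, we end with $R\le2\varepsilon$ and an expected error of at most $5\varepsilon$. Replace $\varepsilon$ by $\varepsilon/5$.
\end{proof}

\section{Online TUF design: proofs of Section~\ref{sec:design}}\label{app:design}

\subsection{The pilot}
\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
By \eqref{eq:params} and $\Lambda^2\ge d$, we have $n_0\ge C_2H^3\max\{L/\varepsilon^2,d\}$.

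For known mean rewards, \cite[Lemma~7]{azar} bounds the sup-norm error of the empirical optimal action-value function by $C(\sqrt y+y)$ with probability $1-\delta'$, where $y=H^3\log(12d/\delta')/n_0$ and $\delta'\in(0,1)$ is arbitrary. Estimating the mean rewards adds at most $H$ times their largest error, which has expectation at most $C\sqrt{L/n_0}$. Integrating over $\delta'$ gives $\E\|\hat Q-Q^*\|_\infty\le\varepsilon/20$ for large $C_2$. So $\|\hat Q-Q^*\|_\infty\le\varepsilon$ with probability at least $0.95$.

For $n$ i.i.d.\ samples in $[0,1]$, the sample standard deviation is within $\sqrt{2\log(2/\delta')/(n-1)}$ of the true one with probability $1-\delta'$ \cite[Theorem~10]{maurer}. Apply this to all pairs and all tables in a $\frac1{20}$-net of $[-H,H]^d$. With probability at least $0.95$, all these deviations are at most $CH\sqrt{d\log(2H)/n_0}\le\frac1{10}$. Both $\sigma_i$ and $\hat\sigma_i$ are $\sqrt2$-Lipschitz in $Q$, so $|\hat\sigma_i-\sigma_i|\le\frac14$ on all of $[-H,H]^d$.

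With probability at least $0.9$, two further bounds hold for all $i$. First, Bernstein's inequality gives $|\hat\mu_i(Q^*)-\mu_i(Q^*)|\le C(\sigma_i(Q^*)\sqrt{L/n_0}+HL/n_0)$. Second, Hoeffding's inequality over all subsets of $\mathcal S$ bounds the $\ell_1$ error of the empirical next-state law by $C\sqrt{d/n_0}$. If $\|Q-Q^*\|_\infty\le R$, then $\sigma_i(Q^*)\le\sigma_i(Q)+R$. Using $u(R)\ge u(\varepsilon)$, we obtain
\[
|\hat\mu_i(Q)-\mu_i(Q)|\le C\Big(\sigma_i(Q)\sqrt{\frac L{n_0}}+R\sqrt{\frac d{n_0}}+\frac{HL}{n_0}\Big)\le\frac C{\sqrt{C_2}}\Big(u\,\sigma_i(Q)+\frac RH\Big).
\]
Since $R/H=100uv$ and $\sigma_i\le\hat\sigma_i+\frac14$, a large $C_2$ completes the proof.
\end{proof}

\subsection{The length of a cycle}
Assume $\mathcal G$ and $\|Q^--Q^*\|_\infty\le R$. All probabilities are conditional on the past. We have $|\hat\mu_i-\mu_i|\le uw_i$ and $\sigma_i\le\frac54w_i$ for all $i$, and $\sigma_i\ge\frac34w_i$ for active $i$.

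\begin{lemma}\label{lem:search}
There is an absolute constant $p_0\in(0,1)$, independent of $C_1$ once $C_1$ is large, with the following property. Let $u^2\le\beta\le\Lambda^2u^2$. From any table in $[-H,H]^d$, a block of $B=\lceil8dL\beta^{-1}\log(200H^2/\varepsilon)\rceil$ steps of size $\beta$ ends in $\B(\frac{13}4\sqrt\beta-2u,\frac{15}4\sqrt\beta+2u)$ with probability at least $p_0^d/2$.
\end{lemma}
\begin{proof}
By Chernoff's inequality, with probability at least $\frac12$ every pair is visited at least $B/(2d)$ times. Condition on such a sequence of pairs. The first term in \eqref{eq:unroll} is at most $\varepsilon/(100H)\le uw_i$ in absolute value, so $|Q_i-\hat\mu_i-X_i|\le2uw_i$. The $X_i$ are independent, with variances in $[\beta\sigma_i^2/4,\beta\sigma_i^2]$.

For inactive $i$, Chebyshev's inequality gives $|X_i|\le\frac{15}4\sqrt\beta w_i$ with probability at least $\frac89$.

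For active $i$, the variable $\theta_iX_i/(\sqrt\beta w_i)$ has standard deviation in $[\frac38,\frac54]$. By \eqref{eq:params}, its summands are bounded by $2H\sqrt\beta/v\le2/\Lambda$. A centered normal variable with such a standard deviation lies in $[\frac{13}4,\frac{15}4]$ with probability at least an absolute constant $2p_0$. The Berry--Esseen error is at most $C/\Lambda\le p_0$. Multiplying over the pairs proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
For $\beta=\Lambda^2u^2$ and $\Lambda\ge8$, the box in Lemma~\ref{lem:search} lies inside $\B(3\Lambda u,4\Lambda u)$. A search therefore has expected length at most $2p_0^{-d}B$. By the choice of $\Lambda$, this is at most $CdL/u^2$. The averaging step uses at most $k_1:=\Lambda k_0\le CdL/u^2$ samples. It remains to show that each test succeeds with probability at least $\frac12$.

Fix $i$, and let $y_k$ be the value of $Q_i-\mu_i$ before the averaging step with index $k$, so that $y_{k_1}$ is the final value. Let $I_k$ indicate a visit to $i$ at that step, with centered sample $\zeta_k$. Then $y_{k+1}=y_k+\frac d{k+1}I_k(\zeta_k-y_k)$, that is,
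\[
(k+1)y_{k+1}-ky_k=(1-dI_k)y_k+dI_k\zeta_k.
\]
So $Y_k=ky_k-k_0y_{k_0}$ is a martingale. Its increments are bounded by $4dH$ and have conditional variance $(d-1)y_k^2+d\sigma_i^2$.

Stop $Y$ when $|Y_k|$ first exceeds $k_1uw_i$. Since $|y_{k_0}|\le5\Lambda uw_i$, before that time we have $|y_k|\le6\Lambda uw_i\le w_i$, and the conditional variances are at most $3dw_i^2$. Also $Hu\le w_i$ by \eqref{eq:params}. Freedman's inequality gives
\[
\Prob\big(|Y_{k_1}|>k_1uw_i\big)\le2\exp\Big(-\frac{k_1u^2}{14d}\Big)\le\frac1{2d^2}.
\]
With probability at least $\frac12$, all pairs therefore satisfy $|y_{k_1}-y_{k_0}/\Lambda|\le uw_i$. Then the final value of $Q_i-\hat\mu_i$ is within $2uw_i$ of $\Lambda^{-1}$ times its value at the end of the search. Hence $Q\in\B(u,6u)$.
\end{proof}

\subsection{Proof of the sample complexity}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider one round of Algorithm~\ref{alg:main}. Since $n_0\ge L$, collecting the pilot takes at most $Cdn_0$ steps in expectation. Initially $\|Q^--Q^*\|_\infty\le2H$. On $\mathcal G$, Proposition~\ref{prop:contract} maintains $\|Q^--Q^*\|_\infty\le R_n=2H(\frac{1+\gamma}2)^n$ through the cycles.

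By \eqref{eq:params}, $u(R)^{-2}\le(\varepsilon/R)u(\varepsilon)^{-2}$ for $R\ge\varepsilon$. On $\mathcal G$, Proposition~\ref{prop:length} thus bounds the expected length of the while loop, run without aborting, by
\[
\sum_{n:\,R_n\ge8\varepsilon}\frac{CdL}{u(R_n)^2}\le\frac{CdLH}{u(\varepsilon)^2}\le Cdn_0.
\]
For large $C_3$, the loop is completed with conditional probability at least $\frac34$. In that case $\|Q-Q^*\|_\infty\le8\varepsilon$ and the algorithm stops.

Given the past, each round is therefore the last one with probability at least $\frac9{16}$. The expected number of rounds is at most $2$, and
\[
\E[\tau]\le Cdn_0\le CdLH^3\Big(\frac1{\varepsilon^2}+\frac{\Lambda^2}\varepsilon\Big).
\]
The pilot estimate $\hat Q^{(j)}$ of round $j$ is independent of the event that this round is started. By the stopping criterion and Lemma~\ref{lem:pilot},
\[
\E\|Q_\tau-Q^*\|_\infty\le9\varepsilon+\sum_{j\ge1}\Prob(\text{round $j$ is started})\,\E\|\hat Q^{(j)}-Q^*\|_\infty\le10\varepsilon.
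\]
Running the algorithm with $\varepsilon/10$ and inserting the value of $\Lambda$ proves the theorem.
\end{proof}

\end{document}
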